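\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{{\bf A Short Proof of the Asymptotic Properties of the Divergence based
Tail Index Estimator under an Exponential Regression Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tail index of any sign can be estimated robustly by fitting an exponential
regression model with the density power divergence. The main theorem of Ghosh
(2017) states that, under this model, the estimating equation has a consistent
sequence of roots, which is asymptotically normal whenever the limiting variance
exists. Its proof goes through a general theorem with seven regularity
conditions. This paper gives a short direct proof. Writing the exponential rate
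as an integral gives one set of bounds for all three tail types, and the
Cauchy--Schwarz inequality then linearizes the estimating equation. We need only
means and variances at fixed parameter values and the central limit theorem. No
third derivative of the objective function and no uniform law of large numbers
is used. The proof also closes a gap in the original argument for non-positive
tail index and corrects two misprints in the limiting variance.

\medskip\noindent
{\bf Keywords} Tail Index $\cdot$ Density Power Divergence $\cdot$ Exponential
Regression Model $\cdot$ Asymptotic Normality
\end{abstract}

\section{Introduction}

Assessing the risk of a rare event, such as a very large insurance claim or a
flood, requires a model for the tail of a distribution. Let $X_1,\ldots,X_n$ be
independent with a common distribution function $F$. If their normalized maximum
has a non-degenerate limit law, that law is determined up to location and scale
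by a real number $\gamma$, the tail index (Gnedenko, 1943). The tail is of
Pareto, Gumbel or Weibull type according as $\gamma$ is positive, zero or
negative.

The estimator of Hill (1975) requires $\gamma>0$. Matthys and Beirlant (2003)
covered all three types by maximum likelihood in an exponential regression model
(ERM) for log-ratios of spacings. To protect against outliers, Ghosh (2017)
replaced the likelihood by the density power divergence of Basu et al.~(1998).
Theorem 1 of that paper gives the consistency and asymptotic normality of the
resulting minimum density power divergence estimator (MDPDE) when the ERM holds.
Related estimators have since been studied by Minkah et al.~(2021) and Mancer et
al.~(2025).

However, the only proof of this theorem that we know is the original one, and it
is indirect. It invokes Theorem 3.1 of Ghosh and Basu (2013) on non-homogeneous
observations. The seven assumptions of that result include a domination condition
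on third derivatives of the objective function and uniform integrability
conditions on its first and second derivatives. Their verification is given only
in part, and it uses a bound that fails for $\gamma\le0$ (see Appendix
\ref{APP}). The general results of Linke (2015, Theorem 5) and Jacod and
S{\o}rensen (2018) need less smoothness, but they still require control of the
supremum of the random derivative of the estimating function near the true value.

The present paper proves the theorem without any such general result. We split
the estimating function into its mean and a centered part, as in Huber (1967).
The centered part is handled by Cauchy--Schwarz, in the form of the
one-dimensional Sobolev inequality, so that we need only the variance of its
derivative at each fixed point. Roots come from a change of sign, as in
Cram\'{e}r (1946). These devices are classical, as is the integral form of
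$(1-u^t)/t$ used below, and the standardized score $\psi$ is taken from Appendix
A of Ghosh (2017). Our contribution is to combine them into a short and complete
argument, including the range where the variance is infinite and only
consistency is asserted.

Section \ref{SEC:ERM} recalls the model. Section \ref{SEC:MDPDE} rewrites the
estimating equation and contains the theorem and its proof. Section
\ref{SEC:unif} discusses the hypothesis, and Section \ref{SEC:concl} concludes.

\section{The Exponential Regression Model}\label{SEC:ERM}

Let $X_{(1)}\le\cdots\le X_{(n)}$ be the ordered sample, and let $k<n$ tend to
infinity with $n$. Put $N=k-1$, $u_j=j/(k+1)$ and
$$
Y_j=j\log\left(\frac{X_{(n-j+1)}-X_{(n-k)}}{X_{(n-j)}-X_{(n-k)}}\right),
\qquad \theta_j=\frac{\gamma}{1-u_j^\gamma},\qquad j=1,\ldots,N,
$$
with $\theta_j=-1/\log u_j$ when $\gamma=0$. The ERM replaces $Y_j$ by
$\theta_jE_j$, where $E,E_1,\ldots,E_N$ denote independent standard exponential
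variables. Ghosh (2017, Section 3.3) takes this representation to be exact, and
words the hypothesis of the theorem as a uniform approximation. We allow a
uniform error: we assume that the $E_j$ can be chosen, on an extended
probability space if necessary, so that with probability tending to one
\begin{equation}\label{EQ:U}
Y_j=\theta_jE_j\,e^{\epsilon_j}\quad(j=1,\ldots,N),\qquad\mbox{where}\quad
\Delta=\max_j|\epsilon_j|=o_P(N^{-1/2}).
\end{equation}
The errors $\epsilon_j$ may depend on each other and on the $E_j$ in any way.
The exact model is the case $\Delta=0$.

For a trial value $t\in\mathbb{R}$ of the tail index and $0<u<1$, write
$L=-\log u$ and
$$
\lambda(t,u)=\frac{1-u^t}{t}=\int_0^Le^{-ts}\,ds,\qquad
r(t,u)=\frac{\lambda(t,u)}{\lambda(\gamma,u)},
$$
the integral defining $\lambda$ also at $t=0$. Thus
$\lambda(\gamma,u_j)=1/\theta_j$. A prime on a function of $t$ denotes
$\partial/\partial t$. Since $0\le s\le L$ in the integral, we have
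\begin{equation}\label{EQ:lam}
0<-\lambda'\le L\lambda,\qquad 0<\lambda''\le L^2\lambda,\qquad
\lambda\le L\,u^{\min(t,0)},\qquad r\le u^{-|t-\gamma|}.
\end{equation}

\section{The Minimum Density Power Divergence Estimator under the ERM}
\label{SEC:MDPDE}

\subsection{Estimating Equation}

Fix the tuning parameter $\alpha\ge0$. Since
$\lambda'=(u^t-1-tu^t\log u)/t^2$, the weight $\widetilde J_\alpha$ of Ghosh
(2017) equals $\lambda'\lambda^\alpha$. So the estimating equation (8) of that
paper, multiplied by $-1$, reads
\begin{equation}\label{EQ:S}
S(t):=\sum_{j=1}^Nw(t,u_j)\,\psi\big(\lambda(t,u_j)Y_j\big)=0,
\end{equation}
where
$$
w=-\lambda'\lambda^{\alpha-1}>0,\qquad
\psi(x)=\frac{\alpha}{(1+\alpha)^2}+(x-1)e^{-\alpha x}.
$$
For $x\ge0$ we have $|\psi(x)|\le1+x$ and
$|\psi'(x)|=|1+\alpha-\alpha x|e^{-\alpha x}\le1+\alpha$. The formula
$\Ex[E^ie^{-bE}]=i!/(1+b)^{i+1}$ gives
\begin{equation}\label{EQ:mu}
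\mu(r):=\Ex\psi(rE)=\frac{\alpha}{(1+\alpha)^2}
+\frac{(1-\alpha)r-1}{(1+\alpha r)^2}
=(r-1)\,\frac{1+\alpha+\alpha^2+\alpha^3r}{(1+\alpha)^2(1+\alpha r)^2},
\end{equation}
so that $\Ex\psi(E)=0$. It also gives
$$
\Ex[E\psi'(E)]=\frac{1+\alpha^2}{(1+\alpha)^3},\qquad
\Var\psi(E)=\frac{1+4\alpha^2}{(1+2\alpha)^3}-\frac{\alpha^2}{(1+\alpha)^4}.
$$

\subsection{Asymptotic Properties}

For $p\ge0$ let $M_p=\int_0^1\lambda'(\gamma,u)^2\lambda(\gamma,u)^{p-2}\,du>0$,
and define
\begin{equation}\label{EQ:const}
a_\gamma=\frac{1+\alpha^2}{(1+\alpha)^3}\,M_\alpha,\qquad
\sigma_\gamma^2=\left[\frac{1+4\alpha^2}{(1+2\alpha)^3}
-\frac{\alpha^2}{(1+\alpha)^4}\right]M_{2\alpha}.
\end{equation}
These are the constants of Ghosh (2017), with two misprints corrected (see
Appendix \ref{APP}). By (\ref{EQ:lam}), $M_p$ is finite if $p\gamma>-1$. It is
infinite otherwise, because for $\gamma<0$ we have $-\lambda'/\lambda\sim L$ and
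$\lambda\sim u^\gamma/|\gamma|$ as $u\to0$. Hence the variance
$\sigma_\gamma^2/a_\gamma^2$ exists exactly when $2\alpha\gamma>-1$. As usual, a
consistent sequence of roots means random variables that converge to $\gamma$ in
probability and solve (\ref{EQ:S}) with probability tending to one.

\begin{theorem}\label{THM}
Let $\gamma\in\mathbb{R}$ and $\alpha\ge0$, and assume (\ref{EQ:U}) with
$k\to\infty$ as $n\to\infty$. Then Equation (\ref{EQ:S}) has a consistent
sequence of roots. If $2\alpha\gamma>-1$, every such sequence $\hat\gamma_n$
satisfies
$$
\sqrt{k-1}\,(\hat\gamma_n-\gamma)\ \stackrel{\mathcal D}{\longrightarrow}\
\mathcal N\big(0,\sigma_\gamma^2/a_\gamma^2\big).
$$
\end{theorem}

\noindent\textbf{Proof:}
Put
$$
f(t,u,x)=w(t,u)\,\psi\big(r(t,u)x\big),\qquad T(t)=\sum_{j=1}^Nf(t,u_j,E_j).
$$
By (\ref{EQ:U}) we may take $S(t)=\sum_jf(t,u_j,E_je^{\epsilon_j})$; under the
exact model, $S=T$. The letters $c,C$ denote positive constants that do not
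depend on $n$. In Steps 1--3 we assume $2\alpha\gamma>-1$.

\medskip\noindent{\it Step 1: A square-integrable bound.}
We have
\begin{equation}\label{EQ:fprime}
f'=w'\,\psi(rx)+w\,\frac{\lambda'}{\lambda}\,rx\,\psi'(rx).
\end{equation}
By (\ref{EQ:lam}), $w\le L\lambda^\alpha$ and
$|w'|\le(2+\alpha)L^2\lambda^\alpha$, so $|f'|\le CL^2\lambda^\alpha(1+rx)$.
For $t\in I=[\gamma-\delta,\gamma+\delta]$, (\ref{EQ:lam}) also gives
$\lambda^\alpha(1+r)\le2L^\alpha u^{\alpha\min(\gamma,0)-(1+\alpha)\delta}$. Fix
$\delta>0$ so small that this exponent of $u$ exceeds $-1/2$. Powers of $L$ are
absorbed by an arbitrarily small power of $1/u$, so for some $\beta\in(0,1/2)$,
\begin{equation}\label{EQ:env}
wr\le Cu^{-\beta},\qquad |f'|\le Cu^{-\beta}(1+x)
\qquad(t\in I,\ 0<u<1,\ x\ge0).
\end{equation}
If $g$ is continuous on $I\times(0,1)$ and $|g|\le Cu^{-2\beta}$, then
\begin{equation}\label{EQ:riem}
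\frac1N\sum_{j=1}^Ng(t,u_j)\to\int_0^1g(\gamma,u)\,du
\qquad\mbox{as }(k,t)\to(\infty,\gamma).
\end{equation}
This is dominated convergence for the step functions equal to $g(t,u_j)$ on
$(u_{j-1},u_j]$ and to zero on $(u_N,1)$, which are again bounded by
$Cu^{-2\beta}$.

\medskip\noindent{\it Step 2: Linearization.}
Write $T'=\Ex T'+R$. At $t=\gamma$ we have $r=1$, so (\ref{EQ:fprime}) gives
$\Ex f'(\gamma,u,E)=-(\lambda')^2\lambda^{\alpha-2}\,\Ex[E\psi'(E)]$. Taking
$g=\Ex f'(t,u,E)$ in (\ref{EQ:riem}), we get
$$
N^{-1}\Ex T'(t)\to-a_\gamma\qquad\mbox{as }(k,t)\to(\infty,\gamma).
$$
By independence and (\ref{EQ:env}),
$\Ex R(s)^2\le C\sum_ju_j^{-2\beta}\le CN$ for each $s\in I$. Thus
$\Ex\int_IR^2\le CN$, and Cauchy--Schwarz gives, for all $t\in I$ at once,
$$
\left|\int_\gamma^tR(s)\,ds\right|
\le|t-\gamma|^{1/2}\left(\int_IR^2\right)^{1/2}
=|t-\gamma|^{1/2}\,O_P(\sqrt N).
$$
Since $\psi$ is Lipschitz, (\ref{EQ:env}) also gives
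$|S-T|\le C(e^\Delta-1)\sum_ju_j^{-\beta}E_j=o_P(\sqrt N)$ throughout $I$.
Insert these three facts into $S(t)=T(\gamma)+\int_\gamma^t(\Ex T'+R)+(S-T)(t)$.
For any random sequence $t_n$ tending to $\gamma$ in probability, we obtain
\begin{equation}\label{EQ:lin}
\frac{S(t_n)}{\sqrt N}=Z_n-\big(a_\gamma+o_P(1)\big)\sqrt N\,(t_n-\gamma)+o_P(1),
\qquad Z_n=\frac{T(\gamma)}{\sqrt N}.
\end{equation}

\medskip\noindent{\it Step 3: Roots and their limit law.}
We have $Z_n=\sum_jb_j\psi(E_j)$ with $b_j=w(\gamma,u_j)/\sqrt N$. By
(\ref{EQ:env}) and (\ref{EQ:riem}), $b=\max_jb_j=O(N^{\beta-1/2})\to0$ and
$\sum_jb_j^2\to M_{2\alpha}$. For $\eta>0$, the Lindeberg sum is at most
$(\sum_jb_j^2)\,\Ex[\psi(E)^2;\,|\psi(E)|>\eta/b]\to0$. Hence $Z_n$ converges in
distribution to $\mathcal N(0,\sigma_\gamma^2)$.

Taking $t_n=\gamma\pm N^{-1/4}$ in (\ref{EQ:lin}) shows that, with probability
tending to one, the continuous function $S$ has opposite signs at these two
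points. So the root nearest to $\gamma$ (the smaller one in case of a tie) is
consistent. For any consistent sequence of roots, taking $t_n=\hat\gamma_n$ in
(\ref{EQ:lin}) gives $\sqrt N(\hat\gamma_n-\gamma)=Z_n/a_\gamma+o_P(1)$. This
proves the theorem when $2\alpha\gamma>-1$.

\medskip\noindent{\it Step 4: Consistency when the variance does not exist.}
If $2\alpha\gamma\le-1$, then $\alpha>0>\gamma$, and both $\psi(x)$ and
$x\psi'(x)$ are bounded. Fix $t<0$ with $t\ne\gamma$, and let $w_j,r_j$ be the
values of $w,r$ at $(t,u_j)$. As $\lambda$ is strictly decreasing in $t$,
(\ref{EQ:mu}) shows that every term of $\Ex T(t)=\sum_jw_j\mu(r_j)$ has the sign
of $\gamma-t$. The terms with $1/3\le u_j\le2/3$ then give
$$
m:=|\Ex T(t)|=\sum_jw_j|\mu(r_j)|\ge cN.
$$
As $u\to0$, $r\sim(\gamma/t)u^{t-\gamma}$ tends to $0$ or $\infty$, so
$\psi(rE)$ converges boundedly to one of the non-zero constants $\psi(0)$,
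$\psi(\infty)$. Given $\eta>0$, there is therefore a $v>0$ such that
$|\mu(r)|\ge c$ and $\Var\psi(rE)\le\eta\,\mu(r)^2$ for $u<v$. For $u\ge v$,
$w$ is bounded. Consequently
$$
\Var T(t)\le\eta m^2+O(N),\qquad \sum_jw_j\le m/c+O(N)=O(m).
$$
Since $\eta$ is arbitrary, Chebyshev's inequality gives $T(t)=\Ex T(t)+o_P(m)$.
Also $|S(t)-T(t)|\le\Delta\sup_x|x\psi'(x)|\sum_jw_j=o_P(m)$. Thus $S(t)$ has
the sign of $\gamma-t$ with probability tending to one. This holds for $t$
arbitrarily close to $\gamma$ on either side, so the root nearest to $\gamma$ is
again consistent.
\hfill$\square$

\section{On the Uniformity Assumption}\label{SEC:unif}

Besides the exact model, Assumption (\ref{EQ:U}) covers the case where the joint
laws of $(Y_j)_{j\le N}$ and $(\theta_jE_j)_{j\le N}$ are uniformly close, in the
sense that their total variation distance tends to zero. A maximal coupling then
makes $\Delta=0$ with probability tending to one.

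Uniform closeness of the individual distribution functions would not be enough,
even for independent $Y_j$. To see this, take $\alpha=0$ and
$Y_j=(1+N^{-1/2})\theta_jE_j$. Each distribution function is then everywhere
within $N^{-1/2}$ of that of the model. Here
$S-T=N^{-1/2}\sum_j(wr)(t,u_j)E_j$, and the positive function $wr$ is bounded
away from zero on $I\times[1/3,2/3]$. So $S-T\ge c\sqrt N$ on $I$ with
probability tending to one. Applying (\ref{EQ:lin}) to $T$, we find that every
consistent sequence of roots of $S$ satisfies
$$
\big(a_\gamma+o_P(1)\big)\sqrt N\,(\hat\gamma_n-\gamma)\ge Z_n+c+o_P(1),
$$
which rules out a centered normal limit. The same example shows that $o_P$
cannot be weakened to $O_P$ in (\ref{EQ:U}).

\section{Conclusion}\label{SEC:concl}

We have proved the theorem of Ghosh (2017) directly for every real $\gamma$ and
every $\alpha\ge0$. When the variance exists, the single expansion
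(\ref{EQ:lin}) yields both a consistent root and the limit law of all consistent
roots. When it does not, the sign of the mean in (\ref{EQ:mu}) still yields a
consistent root. Like the original, the theorem is a local statement under the
ERM. It does not assert that the root minimizing the divergence is the
consistent one, and it does not address the question, left open in that paper,
of the limit law under second order conditions on $F$ alone.

\appendix
\section{Some Comments on the Statement and Proof in Ghosh (2017)}\label{APP}

All references are to the arXiv version. Written out, the integrals in
(\ref{EQ:const}) are
$$
M_p=\frac1{\gamma^4}\int_0^1\left(1-u^\gamma+\gamma u^\gamma\log u\right)^2
\left(\frac{1-u^\gamma}{\gamma}\right)^{p-2}du\qquad(\gamma\ne0),
$$
and $M_p=\frac14\int_0^1(-\log u)^{p+2}\,du$ for $\gamma=0$. With $p=\alpha$ and
$p=2\alpha$, these give the constants printed in Theorem 1 of that paper, except
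in two places. The term $\gamma u^\gamma\log u$ is printed there with a minus
sign, and $\sigma_0^2$ is printed with $1-\log u$ in place of $-\log u$. Both are
misprints. The squared factor comes from the function
$\widetilde J(u)=(u^\gamma-1-\gamma u^\gamma\log u)/\gamma^2$ of that paper,
which agrees with our sign. Moreover, its proof identifies $\sigma_\gamma^2$ as
the limit of a quantity $\Omega_k$ that equals our $\Var Z_n$.

The verification of the conditions of Ghosh and Basu (2013), in Appendix A of
Ghosh (2017), relies on the boundedness of $\max_j|C_j|$ as $k\to\infty$, where
$|C_j|=(1+\alpha)w(\gamma,u_j)$ in our notation. For $\gamma\le0$, however, the
function $e^{-\gamma s}$ is non-decreasing, so that $-\lambda'/\lambda\ge L/2$
and $\lambda\ge L$ at $t=\gamma$. It follows that
$|C_1|\ge\frac12(\log(k+1))^{1+\alpha}\to\infty$. The proof of Theorem \ref{THM}
does not need bounded weights, and so it confirms the result for the Gumbel and
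Weibull type tails as well.

\end{document}
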